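# A short proof of the cluster g-formula under limited resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scarce treatment is shared within a cluster, each individual's treatment can depend on everyone else. The main theorem of Sarvet, Laurendeau and Stensrud (2024) identifies the effect of any allocation rule in this setting by two g-formulae, one for an individual and one for the frequency table of the cluster. We derive both from a single conditioning argument that covers observed and counterfactual data at once, followed by a permutation symmetry. We also show that one independence condition must be read conditionally, as it is in the original proof: with the unconditional wording that appears in print, the theorem fails for a cluster of two. The same argument gives short proofs of the large-cluster limit and of plug-in consistency.

## 1. Introduction

Consider the g-formula of Robins (1986). It obtains the distribution of the data under an intervention by replacing the treatment mechanism while keeping the conditional law of the outcome. For independent individuals, it can be checked one individual at a time. However, patients who compete for ventilators or intensive care beds are not independent, and a triage rule consults all of their records before treating any of them.

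Sarvet, Laurendeau and Stensrud (2024), hereafter SLS, show that g-formulae remain valid in this setting. This is their Theorem 1, on which their large-cluster and estimation results rest. Their proof, the only one we know of, has four stages. It establishes independence properties of the observed data (their Lemma S3) and then of the counterfactual data (Corollary S6). It writes down the multinomial laws of both frequency tables (Corollary S7). Finally, it matches the parameters of those laws (Lemma S4).

Our proof starts from the observation that the observed allocation is itself a regime, provided that regimes may consult the natural treatments. One two-step calculation then gives the joint law of the outcomes under every allocation (Lemma 1), replacing the first, second and fourth stages. The third stage becomes unnecessary, because the two frequency tables have the same conditional law by symmetry. We use no result of SLS.

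The ingredients have precedents. Van der Laan (2014) and Ogburn et al. (2024) study connected individuals under models in which the outcome errors are iid given all covariates and treatments. Lemma 1 derives a property of this kind from individual-level conditions. Bugni et al. (2018) exploit the same property, conditioning on all assignments, in covariate-adaptive trials. Regimes that depend on natural treatments are treated by Robins et al. (2004) and Richardson and Robins (2013). The model and the identification formulae are due to SLS. Our contribution is the shorter argument and the clarification of its hypotheses.

## 2. Cluster regimes

### 2.1. Data structure

Individual $i\in\{1,\dots,n\}$ has a discrete covariate $L_i$ with support $\mathcal L$, a binary treatment $A_i$ and a real outcome $Y_i$. Write $B_i=(A_i,L_i)$ and $O_i=(Y_i,A_i,L_i)$. Bold letters denote vectors over the cluster, and the subscript $-i$ omits individual $i$.

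The *table* of a vector records how often each value occurs in it. Let $\mathbb O,\mathbb B,\mathbb L$ be the tables of $\mathbf O,\mathbf B,\mathbf L$. A value $\mathfrak o$ of the first determines, as its margins, values $\mathfrak b$ and $\mathfrak l$ of the other two. We write sums over outcomes, as SLS do. In Sections 3 and 4 they may be read as integrals.

### 2.2. The policy class

A *cluster regime* $G$ assigns the treatments $\mathbf A^{G+}=G(\mathbf L,\delta)$, where $\delta$ is a randomizer independent of the data-generating system. The class $\Pi_n(\kappa_n)$ consists of the regimes that always treat exactly $\kappa_n$ individuals.

Let $Y_i^G$ be the outcome under $G$, and put $O_i^{G+}=(Y_i^G,A_i^{G+},L_i)$. The corresponding tables are $\mathbb O^{G+}$ and $\mathbb B^{G+}$.

## 3. Identifying finite-cluster estimands

### 3.1. Structural conditions

The data come from a recursive structural equation model that generates covariates first, treatments second and outcomes last. Individual $i$ has errors $\epsilon_i=(\epsilon_{L_i},\epsilon_{A_i},\epsilon_{Y_i})$. Each $A_i$ is an arbitrary function of $\mathbf L$, earlier treatments and $\epsilon_{A_i}$. The model $\mathcal M_n^{AB}$ imposes four conditions.

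- **A1. Conditional noninterference.** We have $L_i=f_{L_i}(\epsilon_{L_i})$ and $Y_i=f_{Y_i}(A_i,L_i,\epsilon_{Y_i})$. The $\epsilon_{L_i}$ are mutually independent, and
$$\epsilon_{Y_i}\perp\!\!\!\perp\boldsymbol\epsilon_{-i}\mid A_i,L_i. \tag{1}$$
- **A2. Structural invariance.** The functions $f_{L_i}=f_L$ and $f_{Y_i}=f_Y$ do not depend on $i$.
- **A3. Common error laws.** The $\epsilon_{L_i}$ share one law. The law $K(\cdot\mid a,l)$ of $\epsilon_{Y_i}$ given $B_i=(a,l)$ does not depend on $i$.
- **B. No individual-level confounding.** For $a=0,1$, the potential outcome $Y_i^a=f_Y(a,L_i,\epsilon_{Y_i})$ satisfies $Y_i^a\perp\!\!\!\perp A_i\mid L_i$. That is, its law given $B_i=(a',l)$, computed from $K$, does not depend on $a'$.

The covariates are thus iid, with mass function $Q_L$, say. The law of $Y_i$ given $B_i=(a,l)$ is the image of $K(\cdot\mid a,l)$ under $f_Y(a,l,\cdot)$. It is the same for all $i$, and we call it $Q_Y(\cdot\mid a,l)$.

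### 3.2. Remarks on conditions

These are the conditions of SLS in the form that their proof uses. Two points need to be made explicit.

First, SLS print (1) without the conditioning variables. **Read that way, their theorem is false** (Example 1 in Appendix B). Their proof uses the conditional form. In the part of Lemma S3 that concerns outcomes, the third equality invokes A1 to remove other individuals' errors from a conditioning event that retains $B_i$. We assume only this conditional form.

Condition (1) holds in both graphical models that their Figure S7 presents as compatible with A1 and B. In one of them $\epsilon_{Y_i}$ is independent of all remaining errors, and in the other the pair $(\epsilon_{L_i},\epsilon_{Y_i})$ is. Either way $\epsilon_{Y_i}\perp\!\!\!\perp(\epsilon_{A_i},\boldsymbol\epsilon_{-i})\mid L_i$. This gives (1), because $A_i$ is a function of $(L_i,\epsilon_{A_i},\boldsymbol\epsilon_{-i})$.

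Second, A3 and B refer to $K$ at every $(a,l)$, including values that a particular individual never takes. SLS do likewise: they state A3 for all parent values, and their Lemma S4 conditions on $A_i=a$ for every $i$. This convention costs nothing at $l$ if some individual with that covariate can receive either treatment, since that individual determines both $K(\cdot\mid0,l)$ and $K(\cdot\mid1,l)$. It also costs nothing if only one treatment is ever given at $l$, since the two can then be taken equal. In the remaining case it cannot be dropped (Example 2).

### 3.3. Identification results

The following lemma carries the whole argument.

**Lemma 1.** *Assume $\mathcal M_n^{AB}$, and let $\mathbf T\in\{0,1\}^n$ be any function of $H=(\mathbf L,\mathbf A,\delta)$. Given $H$, the outcomes $Y_1^{T_1},\dots,Y_n^{T_n}$ are independent, with laws $Q_Y(\cdot\mid T_i,L_i)$.*

The choice $\mathbf T=\mathbf A$ gives the observed outcomes. The choice $\mathbf T=\mathbf A^{G+}$ gives the outcomes under $G$.

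Let $q_i^*(a\mid l)=P(A_i^{G+}=a\mid L_i=l)$ and $\mathfrak q^*(\mathfrak b\mid\mathfrak l)=P(\mathbb B^{G+}=\mathfrak b\mid\mathbb L=\mathfrak l)$. Let $\mathbb Q_L$ be the law of $\mathbb L$, and let $\mathbb Q_Y$ be the observed law of $\mathbb O$ given $\mathbb B$. At a table $\mathfrak b$ that is never observed, $\mathbb Q_Y(\cdot\mid\mathfrak b)$ is given by the multinomial expression of SLS. In words, it is the law of the table formed from $\mathfrak b(a,l)$ independent draws from $Q_Y(\cdot\mid a,l)$ in each cell $(a,l)$.

The *individual-level* and *compositional* g-formulae are

$$f_i^G(o)=Q_Y(y\mid a,l)\,q_i^*(a\mid l)\,Q_L(l), \tag{2}$$

$$\mathfrak f^G(\mathfrak o)=\mathbb Q_Y(\mathfrak o\mid\mathfrak b)\,\mathfrak q^*(\mathfrak b\mid\mathfrak l)\,\mathbb Q_L(\mathfrak l). \tag{3}$$

**Theorem 1** (SLS, Theorem 1). *Assume $\mathcal M_n^{AB}$, and let $G$ be any cluster regime, in particular any member of $\Pi_n(\kappa_n)$. Then $O_i^{G+}$ has law $f_i^G$ and $\mathbb O^{G+}$ has law $\mathfrak f^G$. Hence*

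$$\mathbb E[h(\mathbb O^{G+})]=\sum_{\mathfrak o}h(\mathfrak o)\,\mathfrak f^G(\mathfrak o),\qquad \mathbb E[h'(O_i^{G+})]=\sum_o h'(o)\,f_i^G(o)$$

*for all real functions $h,h'$ for which the sums are defined.*

Both results are proved in Appendix A.1. Since the covariates are iid, Lemma 1 also gives the law of the entire counterfactual vector:

$$P(\mathbf O^{G+}=\mathbf o)=P\{G(\mathbf l,\delta)=\mathbf a\}\prod_{i=1}^nQ_Y(y_i\mid a_i,l_i)\,Q_L(l_i). \tag{4}$$

The first factor is known, so (2) and (3) are known functions of $Q_L$ and $Q_Y$. The observed law determines the required values of $Q_Y$ whenever each cell $(a,l)$ that can occur under $G$ can also be observed for some individual. This is the positivity condition C0 of SLS.

For the individual-level formula, we can say exactly how much of (1) is needed.

**Proposition 1.** *Assume every condition of Section 3.1 except (1). Fix $i$, and let $0<\kappa_n<n$. Then $O_i^{G+}$ has law $f_i^G$ for all $G\in\Pi_n(\kappa_n)$ if and only if $Y_i^a\perp\!\!\!\perp\mathbf L_{-i}\mid L_i$ for $a=0,1$.*

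Some conditional independence between individuals is therefore unavoidable. The proof is in Appendix B.

## 4. Large-cluster estimands

Now let the cluster grow, subject to two conditions.

- **D.** The model $\mathcal M_n^{AB}$ holds for each $n$, with the same $f_L$, $f_Y$, $K$ and law of $\epsilon_{L_i}$.
- **E.** We have $G_n\in\Pi_n(\kappa_n)$, where $\kappa_n=\lfloor n\kappa^*\rfloor$ and $\kappa^*\in[0,1]$. For a fixed score $\Lambda:\mathcal L\to\mathbb R$, no untreated individual scores higher than a treated one. The probability $p_n(l,\mathfrak l)=P(A_i^{G_n+}=1\mid L_i=l,\mathbb L=\mathfrak l)$ does not depend on $i$.

Say that *ties are shared evenly* if $p_n(l,\mathfrak l)$ depends on $l$ only through $\Lambda(l)$. Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Theorem 2** (cf. SLS, Theorem 2 and Proposition 2). *Assume D, E and $\mathbb E|Y_i^a|<\infty$ for $a=0,1$. If $q_1^*$ has a pointwise limit $q_0^*$ as $n\to\infty$, then*

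$$\lim_{n\to\infty}\mathbb E\Big[\frac1n\sum_{i=1}^nY_i^{G_n}\Big]=\sum_{y,a,l}y\,Q_Y(y\mid a,l)\,q_0^*(a\mid l)\,Q_L(l).$$

*If ties are shared evenly, then $q_0^*$ exists, and*

$$q_0^*(1\mid l)=\left[\frac{\kappa^*-P\{\Lambda(L_1)>\Lambda(l)\}}{P\{\Lambda(L_1)=\Lambda(l)\}}\right]_0^1. \tag{5}$$

SLS leave integrability implicit, and they use even sharing of ties in deriving their Proposition S4. Expression (5) is their threshold rule, written without the threshold. The same form appears for priority queues in Lee et al. (2026). Its advantage is continuity: we need not show that the lowest treated score converges, which can fail when $\kappa^*$ exactly exhausts a score group.

## 5. Inference

Suppose that outcomes are discrete, and fix a regime $G$ for a target cluster of size $n^*$. From one observed cluster of size $n$, form

$$\tilde Q_L(l)=\frac{\mathbb L(l)}{n},\qquad \tilde Q_Y(y\mid a,l)=\frac{\mathbb O(y,a,l)}{\mathbb B(a,l)},$$

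using any mass function in empty cells. The plug-in estimators substitute these for $Q_L$ and $Q_Y$ in (4).

- **C1.** For each cell $(a,l)$ that can occur under $G$, the ratio $\mathbb B(a,l)/\mathbb L(l)$ converges in probability to an almost surely positive limit.

**Theorem 3** (cf. SLS, Theorem 3). *Under D and C1, the plug-in estimate of (4) converges to (4) in total variation, in probability. The plug-in estimators of both expectations in Theorem 1 are therefore consistent for bounded $h,h'$, and for all $h,h'$ when the supports are finite.*

## 6. Future directions

Lemma 1 also covers regimes that modify the natural allocation, for example by reassigning a few beds. Their values depend on the joint law of $(\mathbf L,\mathbf A)$, which a single cluster need not reveal. It would be useful to know which of these values can be estimated without modelling the observed allocation mechanism.

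## Appendix A. Proofs of main results

### A.1. Finite-cluster identification

**Proof of Lemma 1.** Let $Z_i=(A_i,L_i,\boldsymbol\epsilon_{-i},\delta)$. Evaluating the structural equations of the other individuals in order shows that $Z_i$ determines $H$, and hence $\mathbf T$. It also determines $Y_j^{T_j}$ for every $j\ne i$. For $a\in\{0,1\}$ and any Borel set $C$,

$$P(Y_i^a\in C\mid Z_i)=P(Y_i^a\in C\mid A_i,L_i)=Q_Y(C\mid a,L_i).$$

The first equality holds by (1) and the independence of $\delta$, since $Y_i^a$ is a function of $(L_i,\epsilon_{Y_i})$. The second holds because B lets us set the conditioning value of $A_i$ to $a$.

As $Z_i$ determines $T_i$, we may take $a=T_i$. So, given $H$ and all the other outcomes, $Y_i^{T_i}$ has law $Q_Y(\cdot\mid T_i,L_i)$, which depends on $H$ alone. Integrating out the outcomes one at a time gives the product law. ∎

**Proof of Theorem 1.** By Lemma 1 with $\mathbf T=\mathbf A^{G+}$, the law of $Y_i^G$ given $(A_i^{G+},L_i)=(a,l)$ is $Q_Y(\cdot\mid a,l)$. The conditioning event has probability $q_i^*(a\mid l)Q_L(l)$, and multiplying gives (2).

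For (3), take a list $(b_1,\dots,b_n)$, draw $y_i\sim Q_Y(\cdot\mid b_i)$ independently, and tabulate the pairs $(y_i,b_i)$. Reordering the list does not change the law of the resulting table. That law therefore depends only on the table $\mathfrak b$ of the list. Call it $M(\cdot\mid\mathfrak b)$. Then

$$P(\mathbb O^{G+}\in\cdot\mid\mathbb B^{G+}=\mathfrak b)=M(\cdot\mid\mathfrak b)=\mathbb Q_Y(\cdot\mid\mathfrak b).$$

The first equality is Lemma 1 with $\mathbf T=\mathbf A^{G+}$, averaged over $H$ given $\mathbb B^{G+}=\mathfrak b$. The second is the same statement with $\mathbf T=\mathbf A$, or the definition of $\mathbb Q_Y$ if $\mathfrak b$ is never observed. Multiplying by $P(\mathbb B^{G+}=\mathfrak b)=\mathfrak q^*(\mathfrak b\mid\mathfrak l)\mathbb Q_L(\mathfrak l)$ gives (3). ∎

### A.2. Large-cluster identification

**Proof of Theorem 2.** The covariates are iid, so $q_i^*(1\mid l)=\mathbb E[p_n(l,\mathbb L)\mid L_i=l]$ does not depend on $i$. By Theorem 1, the expected average outcome is

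$$\sum_{y,a,l}y\,Q_Y(y\mid a,l)\,q_1^*(a\mid l)\,Q_L(l).$$

The terms are dominated by $|y|Q_Y(y\mid a,l)Q_L(l)$, whose sum is $\mathbb E|Y_1^0|+\mathbb E|Y_1^1|$. Dominated convergence gives the first claim.

For the second claim, fix $l$. Let $N_>$ and $N_=$ count the individuals whose scores are above and equal to $\Lambda(l)$. By E, exactly $\min\{N_=,(\kappa_n-N_>)_+\}$ of the latter are treated. With even sharing, the expectation of this number given $\mathbb L$ is also $N_=\,p_n(l,\mathbb L)$ whenever $l$ is present. Hence

$$q_1^*(1\mid l)=\mathbb E\left[\Big[\frac{\kappa_n/n-N_>/n}{N_=/n}\Big]_0^1\;\middle|\;L_1=l\right].$$

By the law of large numbers for $L_2,\dots,L_n$, the numerator and denominator converge in probability to those in (5). The limiting denominator is at least $Q_L(l)>0$, so bounded convergence gives (5). ∎

To recover the threshold form, put $\omega_0=\inf\{c:P(\Lambda(L_1)>c)\le\kappa^*\}$. The ratio in (5) is at least $1$ when $\Lambda(l)>\omega_0$, negative when $\Lambda(l)<\omega_0$, and in $[0,1]$ when $\Lambda(l)=\omega_0$.

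### A.3. Consistency

**Proof of Theorem 3.** By the law of large numbers, $\tilde Q_L(l)\to Q_L(l)$ in probability. For a cell covered by C1, it follows that $\mathbb B(a,l)\to\infty$ in probability. By Lemma 1 with $\mathbf T=\mathbf A$, the count $\mathbb O(y,a,l)$ is binomial given $H$, with size $\mathbb B(a,l)$ and success probability $Q_Y(y\mid a,l)$. For $t>0$, Chebyshev's inequality gives

$$P\{|\tilde Q_Y(y\mid a,l)-Q_Y(y\mid a,l)|>t\}\le\mathbb E\min\Big\{1,\frac1{4t^2\,\mathbb B(a,l)}\Big\}\to0.$$

Let $p$ be the mass function (4) for size $n^*$, and let $\tilde p$ be its estimate. Each value of $p$ is a finite product, so $\tilde p(\mathbf o)\to p(\mathbf o)$ in probability wherever $p(\mathbf o)>0$. Both functions sum to one. As in Scheffé's lemma, dominated convergence now yields

$$\mathbb E\sum_{\mathbf o}|\tilde p(\mathbf o)-p(\mathbf o)|=2\sum_{\mathbf o}\mathbb E\big[(p(\mathbf o)-\tilde p(\mathbf o))_+\big]\to0.\qquad∎$$

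## Appendix B. Additional remarks on the conditions

Nothing in this appendix is needed for the proofs above.

### B.1. Two counterexamples

The first example adapts Bernstein's classical parity construction. It exploits the failure of the composition property, by which separate independences would combine into a joint one. See Sadeghi and Lauritzen (2014) for the role of that property in graphical models.

**Example 1 (unconditional independence is insufficient).** Let $n=2$, and let $L_1,L_2,V,W$ be independent fair bits. With $\oplus$ denoting addition modulo 2, set

$$\epsilon_1=(L_1,\;W,\;L_1\oplus L_2),\qquad \epsilon_2=(L_2,\;0,\;V),$$

$$A_1=W,\qquad A_2=1-A_1,\qquad Y_i=A_i\,\epsilon_{Y_i}.$$

Each $\epsilon_{Y_i}$ is independent of $\boldsymbol\epsilon_{-i}$, so A1 holds as SLS print it. Each is also a fair bit independent of $(A_i,L_i)$, so A3 and B hold. Condition A2 is clear, and every cell has positive probability for both individuals.

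Let $G\in\Pi_2(1)$ treat individual 1 if $L_1\ne L_2$, and individual 2 otherwise. Then $Y_1^G=L_1\oplus L_2$ has mean $1/2$. However, $Q_Y(1\mid1,l)=q_1^*(1\mid l)=1/2$, so (2) gives $1/4$.

The compositional formula fails too. The covariates of the treated and the untreated individual form a uniform pair in $\{0,1\}^2$, both in the observed data and under $G$. Thus $\mathbb B^{G+}$ and $\mathbb B$ have the same law, and (3) returns the observed mean of the total outcome, $1/2$. The true mean is $1/2+1/4=3/4$.

**Example 2 (null parent values matter).** Let $n=2$ with a constant covariate. Set $A_1=\epsilon_{Y_1}=1$, $A_2=\epsilon_{Y_2}=0$ and $Y_i=A_i\epsilon_{Y_i}$. All variables are constant, so every independence statement holds in the almost-sure sense. Condition A3 holds with $K(\cdot\mid a,l)$ the point mass at $a$, and C0 holds because both treatments are observed.

The regime that treats only individual 2 yields $Y_2^G=0$, whereas (2) gives mean $1$. The convention in Section 3.2 excludes this example, because the law of $Y_i^1$ computed from $K(\cdot\mid a',l)$ depends on $a'$.

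### B.2. The exact condition for the individual-level formula

**Proof of Proposition 1.** By A2, A3 and B, the law of $Y_i^a$ given $L_i$ is $Q_Y(\cdot\mid a,L_i)$. Under the stated independence, this is also its law given $(\mathbf L,\delta)$. These variables determine $A_i^{G+}$, so (2) follows as in Appendix A.1.

Conversely, fix $a$ and $\mathbf l$. Since $0<\kappa_n<n$, some $G\in\Pi_n(\kappa_n)$ gives individual $i$ treatment $a$ exactly when $\mathbf L=\mathbf l$. For this regime, (2) states that

$$P(Y_i^a\in C,\ \mathbf L=\mathbf l)=Q_Y(C\mid a,l_i)\,P(\mathbf L=\mathbf l)$$

for every Borel set $C$. The law of $Y_i^a$ given $\mathbf L$ therefore depends only on $L_i$. ∎
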